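# Doubly Robust Proximal Synthetic Controls under Unknown Time Trends: A Sharp Threshold for Valid Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal synthetic control methods estimate the treatment effect for one unit by using control units as proxies of latent confounders. The doubly robust estimator of Qiu et al. (2024) is asymptotically normal when either an outcome model or a weighting model is correct. Its theory does not cover data that must first be detrended, and valid inference in that case was left open. We solve this problem for trends that are measured, with noise, by a known combination of the observed series. Suppose that a bounded trend has mean-square smoothness $s$ and that the detrended data are strongly mixing with polynomial exponent $a>1$. We construct a doubly robust, root-$n$ normal estimator with a consistent standard error whenever $1/(2s)+1/a<2$, where $n$ is the length of the shorter of the pre- and post-treatment periods. This condition is necessary. When it fails, no estimator is root-$n$ normal throughout the model, and ours attains the minimax exponent $2sa/(a+2s)$. The results cover all bounded monotone trends, allow jumps, and extend to unbounded trends.

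## 1 Introduction

### 1.1 Background

Synthetic control (SC) methods assess an intervention on one unit by comparing its time series with those of untreated units (Abadie et al., 2010). Shi et al. (2021) connected them to proximal causal inference (Miao et al., 2018; Cui et al., 2024), with the control outcomes serving as proxies of a latent confounder. Qiu et al. (2024) added a weighting model to this framework. Their main result, Theorem 3, shows that a generalized method of moments (GMM) estimator of the average treatment effect for the treated unit (ATT) is asymptotically normal when either model is correct.

Weighting requires that the confounder values seen after treatment were also possible before it, which a secular trend often rules out. Qiu et al. therefore subtract a fitted trend before the analysis. Their theorem does not cover this step, and their simulations show undercoverage of 2–5 percentage points. They pose valid inference under time trends as an open question (their Section 4 and Appendix S7.6).

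Later work treats trends within outcome-based SC methods. Park and Tchetgen Tchetgen (2025) detrend with a user-specified basis, Shi, Xi and Xie (2025) match donors on a filtered cyclical component, and Liu and Xu (2026) absorb trends in a penalized smooth component. To our knowledge, no existing result gives doubly robust proximal inference after detrending or determines which trends permit it.

### 1.2 Our contribution

Theorem 1 establishes doubly robust asymptotic normality, with a consistent standard error, under an unknown nonparametric trend. Theorem 2 shows that its condition on smoothness and dependence cannot be weakened, even at the boundary. Together they also give the minimax exponent when the condition fails.

Theorem 1 relaxes three further restrictions of Qiu et al. The two periods may have lengths of different orders. The moment equations of the incorrect model need not have a solution. The effect may vary nonparametrically over time without making the standard error conservative. In exchange, we assume stationarity of the detrended data within each period, mixing, light tails and smooth working models, where they assume limit theorems directly.

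Our bias correction is the Taylor estimator of Koltchinskii and Li (2023, equation 2.3), applied at each time point to neighboring blocks of data. Related corrections appear in Robins et al. (2008) and Bonhomme et al. (2026). Those constructions use independent samples, whereas here the blocks must be far enough apart to be nearly independent and close enough to share the same trend.

The lower bound borrows from Wang et al. (2008) the idea that a rough mean can imitate noise. The smoothness threshold $1/4$, familiar from variance estimation with independent errors, is the limit of ours as $a\to\infty$. Tecuapetla-Gómez and Munk (2017) and Chan (2022) study second moments of dependent noise under a trend.

## 2 Problem setup

The pre- and post-treatment periods are $I_-=\{1,\dots,T_0\}$ and $I_+=\{T_0+1,\dots,T\}$, with lengths $n_-$ and $n_+$. Let $n=\min(n_-,n_+)$, and let $n_t$ be the length of the period containing $t$. We observe $X_t=(Y_t,W_t,Z_t)$. The treated unit's outcome $Y_t$ equals $Y_t(0)$ on $I_-$ and $Y_t(1)$ on $I_+$. The vectors $W_t$ and $Z_t$ contain the donors' outcomes and the supplemental proxies.

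Let $\phi^*(t)=E\{Y_t(1)-Y_t(0)\}$ on $I_+$ and $\phi^*(t)=0$ on $I_-$. The estimand is the time-averaged ATT
$$\bar\phi=n_+^{-1}\sum_{t\in I_+}\phi^*(t).$$
The trend $f_t=(f_t^Y,f_t^W,f_t^Z)$ is deterministic and unknown. A tilde denotes subtraction of the trend, as in $\tilde W_t=W_t-f_t^W$, and
$$\xi_t=(Y_t-f_t^Y-\phi^*(t),\ \tilde W_t,\ \tilde Z_t).$$
Limits are taken as $n\to\infty$. The law of the data may change with $T$, but the constants in the conditions, including a bound $L$, do not. Our results therefore hold uniformly over the laws considered.

**Condition 1.** For a known fixed matrix $\Pi$ and known numbers $c_t$ with $|c_t|\le L/n_t$, the series $V_t=\Pi X_t$ satisfies $EV_t=f_t+\delta\,1(t>T_0)$, where $\delta=\sum_tc_tEV_t$.

The choice $\Pi=0$ gives the setting without a trend.

**Example 1.** Suppose that all units share one trend, as in the detrending procedure of Qiu et al. Let each coordinate of $V_t$ be the average of some control units, and normalize the trend so that the detrended average has mean zero on $I_-$. If this mean is also zero on $I_+$, Condition 1 holds with $c_t=0$ for every trend. If the trend is a polynomial of known degree and $T_0/T$ stays away from 0 and 1, the mean may shift arbitrarily at $T_0$. Then the $c_t$ are the least squares weights for the coefficient of $1(t>T_0)$ in a regression that includes the polynomial.

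**Remark 1.** Identification requires some restriction of this kind. Let $W_t=Z_t=U_t+f_t$ and $Y_t(0)=f_t+\varepsilon_t$ be scalar, with independent Gaussian $U_t$ and $\varepsilon_t$. A unit jump in the trend at $T_0$ with no effect gives the same data as a unit jump in $EU_t$ with an effect of one.

Write $\Delta_kx_t=x_{t+k}-x_t$. Fix an integer $K\ge1$, a smoothness $s\in(0,K]$, and a time scale $\tau=n^\gamma$ with $\gamma>0$.

**Condition 2.** For $x_t=(f_t,\phi^*(t))$, each period $I$ and each integer $1\le k\le\tau$,
$$\frac1{|I|}\sum_t\|\Delta_k^Kx_t\|^2\le L(k/\tau)^{2s},\qquad \|\Delta_k^{K-1}x_t-\Delta_k^{K-1}x_{t'}\|\le L,$$
where $t$ and $t'$ range over the times whose differences involve only points of $I$.

**Example 2.** The basic case is $K=\gamma=1$. It includes $s$-Hölder functions of $t/T$. With $s=1/2$, it includes all sequences of bounded total variation, such as bounded monotone trends with any number of jumps.

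Larger $K$ allows unbounded trends. Adding any polynomial of degree below $K$ leaves the condition unchanged. The trend $T^rg(t/T)$, with $g\in C^K[0,1]$ and $0\le r<K-1$, satisfies it with $s=K$ and $\gamma=1-r/(K-1)$.

**Condition 3.** The sequence $\xi_t$ is strictly stationary within each period. For some $a>1$, the strong mixing coefficient of $(\xi_1,\dots,\xi_T)$ at each lag $k\ge1$ is at most $Lk^{-a}$.

We write $E_\pm g=Eg(\xi_t)$ for $t\in I_\pm$, and $e_t=V_t-EV_t=\Pi(\xi_t-E\xi_t)$.

## 3 Review of doubly robust identification

We impose the causal conditions of Qiu et al. on the detrended variables. Let $U_t$ be the latent confounder. Let $h_\alpha$ and $q_\beta$ be working models for the outcome and treatment confounding bridge functions, with $\theta=(\alpha,\beta)$ in a compact convex set $\Theta=\mathcal A\times\mathcal B$.

**Condition 4.** For $t\in I_-$, $\tilde Z_t$ is independent of $(\tilde Y_t(0),\tilde W_t)$ given $U_t$.

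**Condition 5.** At least one of the following holds.

(i) For some $\alpha\in\mathcal A$ and all $t$, $E\{h_\alpha(\tilde W_t)\mid U_t\}=E\{\tilde Y_t(0)\mid U_t\}$.

(ii) The law of $(\tilde Y_t(0),\tilde W_t)$ given $U_t$ does not depend on $t$. For some $\beta\in\mathcal B$ and all $t_\pm\in I_\pm$, $P_{U_{t_+}}$ has density $u\mapsto E\{q_\beta(\tilde Z_{t_-})\mid U_{t_-}=u\}$ with respect to $P_{U_{t_-}}$.

For $x=(y,w,z)$ and user-specified vector-valued functions $g_h$ and $g_q$, define
$$G_-(x;\theta)=\begin{pmatrix}\{y-h_\alpha(w)\}g_h(z)\\ q_\beta(z)g_q(w)\end{pmatrix},\qquad G_+(x;\theta)=\begin{pmatrix}0\\-g_q(w)\end{pmatrix},$$
$$F_-(x;\theta)=q_\beta(z)\{y-h_\alpha(w)\},\qquad F_+(x;\theta)=h_\alpha(w).$$
Let $\mu(\theta)=E_-G_-+E_+G_+$ and $\kappa(\theta)=E_-F_-+E_+F_+$.

**Condition 6.** Some $\theta_\infty$ at distance at least $1/L$ from the complement of $\Theta$ satisfies $\|\mu(\theta)\|^2-\|\mu(\theta_\infty)\|^2\ge\|\theta-\theta_\infty\|^2/L$ for all $\theta\in\Theta$.

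For a fixed law, this asks for a unique interior minimizer with a nonsingular Hessian. It allows $\mu(\theta_\infty)\ne0$.

Under Conditions 3–6,
$$\kappa(\theta_\infty)=E\tilde Y_t(0),\qquad t\in I_+.\tag{1}$$
The argument is that of Theorems 1 and 2 of Qiu et al. In case (i), $\tilde Y_t(0)-h_\alpha(\tilde W_t)$ has mean zero on $I_+$, and mean zero given $\tilde Z_t$ on $I_-$. In case (ii), weighting by $q_\beta(\tilde Z_t)$ converts pre-treatment means of functions of $(\tilde Y_t(0),\tilde W_t)$ into post-treatment means. In both cases the correct parameter makes its block of $\mu$ vanish, so it is the corresponding component of $\theta_\infty$. It also yields (1), whatever the other component is.

## 4 Doubly robust inference about ATT under unknown trends

The task is to estimate $E_\pm g$ for nonlinear $g$ without observing $\xi_t$. Subtracting a smoothed trend generally leaves a bias comparable to the smoother's mean squared error. We reduce this bias by combining several trend estimates.

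Choose a block length $m$ and an odd integer $J\ge2a-1$. Set $B_0=1$, $B_{j+1}=K(B_j+1)+1$ and $B=B_{J+1}$. Let $I_\pm^\circ$ be $I_\pm$ without its last $Bm$ points. For $t\in I_\pm^\circ$, $0\le j\le J$ and any sequence $x$, define
$$\mathcal S_{t,j}x=\frac1m\sum_{k=B_jm+1}^{(B_j+1)m}\ \sum_{i=1}^K(-1)^{i+1}\binom Ki x_{t+ik}.$$
When $K=1$, this is the mean of $m$ consecutive values. Put
$$\hat\delta=\sum_tc_tV_t,\qquad \hat V_t=V_t-\hat\delta\,1(t>T_0),\qquad \hat f_{t,j}=\mathcal S_{t,j}\hat V.$$
With $g^{(p)}$ denoting the $p$th derivative as a multilinear form, the corrected average is
$$\hat E_\pm g=\frac1{|I_\pm^\circ|}\sum_{t\in I_\pm^\circ}\sum_{p=0}^J\frac1{p!}\,g^{(p)}(X_t-\hat f_{t,0})\big[\hat f_{t,0}-\hat f_{t,1},\dots,\hat f_{t,0}-\hat f_{t,p}\big].\tag{2}$$
Define $\hat\mu$ and $\hat\kappa$ by replacing $E_\pm$ with $\hat E_\pm$. Our estimator is
$$\hat\theta\in\arg\min_{\theta\in\Theta}\|\hat\mu(\theta)\|^2,\qquad \hat\phi=\frac1{n_+}\sum_{t\in I_+}(Y_t-\hat V_t^Y)-\hat\kappa(\hat\theta).\tag{3}$$

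**Condition 7.** The functions $G_\pm$ and $F_\pm$ have continuous mixed partial derivatives of orders $0,\dots,J+1$ in $x$ and $0,\dots,3$ in $\theta$, all bounded by $M(\|x\|)$. Here $M$ is convex and nondecreasing, $M(r)\ge r$, and $\sup_{t,T}E\{M(c+c\|\xi_t\|)^p\}<\infty$ for all $c,p>0$.

This holds for smooth functions with bounded data. It also holds for sub-Gaussian data when $h_\alpha$ is linear, $q_\beta$ is log-linear, and $g_h$ and $g_q$ are polynomials.

To describe the limit, let dots denote derivatives in $\theta$ and let $H$ be the Hessian of $\|\mu\|^2/2$. Evaluating everything at $\theta_\infty$, define
$$\varphi_-=-F_-+\dot\kappa^\top H^{-1}(\dot\mu^\top G_-+\dot G_-^\top\mu),\qquad \varphi_+=y-F_++\dot\kappa^\top H^{-1}\dot\mu^\top G_+.$$
The term containing $\mu$ is the usual one for misspecified GMM (Hall and Inoue, 2003). With $\Gamma_\pm=E_\pm\nabla_x\varphi_\pm$, set
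$$\psi_t=\varphi_\pm(\xi_t)-E_\pm\varphi_\pm-\Gamma_\pm^\top e_t+n_tc_t\Gamma_+^\top e_t\quad(t\in I_\pm),\qquad \sigma_T^2=\mathrm{var}\Big(\sum_t\psi_t/n_t\Big).\tag{4}$$
The two terms in $e_t$ account for estimating the trend.

We estimate $\psi_t$ on $I_\pm^\circ$ as follows.

1. Replace $e_t$ by $\hat V_t-\hat f_{t,0}$ and $\xi_t$ by $\hat\xi_t=X_t-\hat f_{t,0}$. For $t>T_0$, use $Y_t-\mathcal S_{t,0}Y$ as the first coordinate of $\hat\xi_t$.
2. Form $\hat\varphi_\pm$ from $\hat\theta$, $\hat\mu$ and $\hat\kappa$.
3. Replace $E_\pm\varphi_\pm$ and $\Gamma_\pm$ by the averages of $\hat\varphi_\pm(\hat\xi_t)$ and $\nabla_x\hat\varphi_\pm(\hat\xi_t)$ over $I_\pm^\circ$.

Set $\hat\psi_t=0$ at the remaining times. With $\ell=\lceil m^{1/2}\rceil$, the variance estimator takes the form of Newey and West (1987):
$$\hat\sigma_T^2=\sum_{t,t'}\Big(1-\frac{|t-t'|}{\ell}\Big)_+\frac{\hat\psi_t\hat\psi_{t'}}{n_tn_{t'}}.\tag{5}$$

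**Theorem 1** (Doubly robust inference under unknown trends). *Assume Conditions 1–7. Let $m\to\infty$ with $m=o(n^{1/2})$ and $m=o(\tau)$.*

*(i) We have $\sigma_T^2=O(1/n)$ and, for every $a'<a$,*
$$\hat\phi-\bar\phi=\sum_{t=1}^T\frac{\psi_t}{n_t}+O_p\{m^{-a'}+(m/\tau)^{2s}\}+o_p(n^{-1/2}).$$

*(ii) If $m^{-a'}+(m/\tau)^{2s}=o(n^{-1/2})$ for some $a'<a$, and $\liminf n\sigma_T^2>0$, then*
$$\hat\sigma_T/\sigma_T\overset{p}{\to}1,\qquad(\hat\phi-\bar\phi)/\hat\sigma_T\overset{d}{\to}\mathrm N(0,1).$$

The consequences are governed by
$$\rho=\gamma\Big(\frac1{2s}+\frac1a\Big)^{-1}.$$
The inequality $\rho>1/2$ is equivalent to
$$\frac1{2s}+\frac1a<2\gamma.\tag{6}$$
Under (6), the rate requirement in (ii) is met by $m=\lfloor n^\lambda\rfloor$ for any $\lambda$ with $1/(2a)<\lambda<\min\{1/2,\gamma-1/(4s)\}$. If (6) fails, $m=\lfloor n^{\rho/a}\rfloor$ gives $\hat\phi-\bar\phi=O_p(n^{-\rho+\epsilon})$ for every $\epsilon>0$.

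For trends and effects of bounded variation, the single choice $K=1$, $J=3$, $m=\lfloor n^{1/2}/\log n\rfloor$ works for all $a>1$: apply the theorem with $\min(a,2)$ in place of $a$. For the unbounded trends of Example 2 with infinitely differentiable $g$, (6) holds once $K$ is large.

**Example 3.** Consider the stationary version of the detrending simulation in Qiu et al. There are two independent factors, each following $U_{t,k}=0.1U_{t-1,k}+0.9\,\mathrm N(0,1)$. Up to independent standard normal errors, $\tilde Y_t(0)=2U_{t,1}+2U_{t,2}$, and $\tilde W_{t,k}$ and $\tilde Z_{t,k}$ equal $2U_{t,k}$. Take linear and log-linear working models, and Example 1 with $c_t=0$.

If $\bar e_t$ is the average of the four detrended controls, then $\psi_t=\pm(\xi_t^Y-\tilde W_{t,1}-\tilde W_{t,2}+\bar e_t)$. Its long-run variance is $17/4$, against $3$ without $\bar e_t$. A nominal 95% interval around $\hat\phi$ that omits this term has limiting coverage of about 90%.

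## 5 Necessity of the threshold

Inequality (6) is necessary already for the standard working models. Take two donors and two supplemental proxies, a common trend measured by their average, and $c_t=0$. Let
$$h_\alpha(w)=\alpha^\top(1,w),\quad q_\beta(z)=\exp\{\beta^\top(1,z)\},\quad g_h(z)=(1,z),\quad g_q(w)=(1,w).$$

**Theorem 2** (Lower bound). *Fix $K,s,\gamma,a$ with $\rho\le1/2$. In this setting there are $L$, $M$, $\Theta$, $c>0$ and families $\mathcal P_T$ of laws satisfying Conditions 1–7 uniformly, such that the following hold for every estimator $\tilde\phi$.*

*(i) $\liminf_{n\to\infty}\sup_{\mathcal P_T}\mathrm{pr}(|\tilde\phi-\bar\phi|\ge cn^{-\rho})\ge1/2$.*

*(ii) Along some sequence of laws in $\mathcal P_T$, no positive deterministic sequence $\sigma_T=O(n^{-1/2})$ makes $(\tilde\phi-\bar\phi)/\sigma_T$ converge to $\mathrm N(0,1)$.*

Thus $\rho$ is the minimax exponent when (6) fails, and part (ii) excludes root-$n$ normality at the boundary $\rho=1/2$ as well.

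**Remark 2.** Each law in our families has either independent $\xi_t$ or no trend. Suppose that $\gamma=1$, $s>1/4$ and $1/(2s)+1/a>2$. By Theorem 1, either type of law alone permits root-$n$ estimation. By Theorem 2, no estimator achieves it for both. Adaptation to $s$ and $a$ simultaneously is therefore impossible.

## 6 Discussion

Double robustness survives detrending, and (6) states exactly when root-$n$ normal inference does. The obstacle is that a brief excursion of the trend can look like a persistent shock to the confounder, although the two imply different counterfactuals.

Our results do not cover trends with unknown unit-specific loadings. They are also asymptotic: we have not studied finite-sample performance, and the window of $Bm$ points may be costly in short panels.

## Supplementary Materials

## S1 Proofs

### S1.1 Moment bounds

Fix any $a'\in(1,a)$ and write $\omega^2=(m/\tau)^{2s}$. Constants $C$ do not depend on $t$ or $T$. Call an array of random variables *tame* if, for each finite $p$, its $L^p$ norms are uniformly bounded. Sums and products of tame arrays are tame, and $\xi_t$ and $e_t$ are tame.

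Davydov's (1968) inequality states that $|\mathrm{cov}(A,A')|\le12\,\alpha_0^{1-2/p}\|A\|_p\|A'\|_p$ for $2<p\le\infty$, where $\alpha_0$ is the strong mixing coefficient between $A$ and $A'$. Taking $p$ large gives
$$|\mathrm{cov}(A,A')|\le C(1+k)^{-a'}\tag{S1}$$
when $A$ and $A'$ are tame functions of $(\xi_{t'})_{t'\le t}$ and $(\xi_{t'})_{t'\ge t+k}$, respectively, with $k\ge0$. In particular, for constants $x_t$ and tame functions $A_t$ of $\xi_t$,
$$\mathrm{var}\Big(\sum_tx_tA_t\Big)\le C\sum_tx_t^2.\tag{S2}$$
The next lemma uses the largest-gap argument of Doukhan and Louhichi (1999).

**Lemma S1.** *Let $p\ge2$, and let $A_{1,t},\dots,A_{p,t}$ be centered tame functions of $\xi_t$. With $t_1,\dots,t_p$ ranging over an interval of length $l$,*
$$\sum_{t_1,\dots,t_p}\big|E(A_{1,t_1}\cdots A_{p,t_p})\big|\le Cl^{\,p-\min(p/2,a')}.$$

*Proof.* By relabeling, it suffices to sum over $t_1\le\dots\le t_p$. If the largest gap is $k=t_{i+1}-t_i$, then (S1) bounds the summand by
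$$C(1+k)^{-a'}+\Big|E\prod_{j\le i}A_{j,t_j}\Big|\,\Big|E\prod_{j>i}A_{j,t_j}\Big|.$$
At most $Cl(1+k)^{p-2}$ tuples have largest gap $k$. For $p=2$, the first terms therefore sum to $O(l)$. For $p\ge3$, they sum to at most $Cl\sum_{k<l}(1+k)^{p-2-\min(p/2,a')}$. This has the required order because the exponent exceeds $-1$.

The second terms vanish unless $2\le i\le p-2$. They obey the bound by induction on $p$, since $\min(i/2,a')+\min\{(p-i)/2,a'\}\ge\min(p/2,a')$. ∎

### S1.2 Expansion of the corrected averages

Let $v=\hat\delta-\delta=\sum_tc_te_t$, which is $O_p(n^{-1/2})$ by (S2). Define
$$\mathcal L_\pm g=\frac1{n_\pm}\sum_{t\in I_\pm}\Big[g(\xi_t)-E_\pm g-(E_\pm\nabla g)^\top\{e_t-v1(t>T_0)\}\Big].$$

**Lemma S2.** *Let $g$ have continuous derivatives of orders $0,\dots,J+1$, bounded by $CM(\|x\|)$. For the post-treatment period, suppose that $g$ does not depend on $y$. Under the assumptions of Theorem 1, $\mathcal L_\pm g=O_p(n^{-1/2})$ and*
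$$\hat E_\pm g-E_\pm g=\mathcal L_\pm g+O_p(m^{-a'}+\omega^2)+o_p(n^{-1/2}).$$

*Proof.* The first claim follows from (S2). Fix a period $I$, let $N=|I^\circ|\sim|I|$, and write $\mathrm{avg}$ for the average over $I^\circ$. Note that $m/n=o(n^{-1/2})$. In Steps 1–5 we replace $\hat\delta$ by $\delta$.

*Step 1: errors of the trend estimates.* Write $u_{t,j}=\hat f_{t,j}-f_t=\epsilon_{t,j}+d_{t,j}$, where
$$\epsilon_{t,j}=\mathcal S_{t,j}e=\sum_k\pi_{j,k}e_{t+k},\qquad d_{t,j}=\frac{(-1)^{K+1}}m\sum_{k=B_jm+1}^{(B_j+1)m}\Delta_k^Kf_t.$$
The weights satisfy $|\pi_{j,k}|\le C/m$ and $\sum_k\pi_{j,k}=1$, and they vanish unless $B_jm<k\le(B_{j+1}-1)m$. Hence $\xi_t,u_{t,0},\dots,u_{t,J}$ depend on successive time windows that are more than $m$ apart.

Let $u_t$, $\epsilon_t$ and $d_t$ stack these vectors over $j$. Condition 2 gives
$$\|d_t\|\le C,\qquad \mathrm{avg}\,\|d_t\|^2\le C\omega^2,\qquad\|\mathrm{avg}\,d_t\|\le Cm/n.\tag{S3}$$
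For the last bound, $\sum_{t\in I^\circ}\Delta_k^Kf_t$ telescopes to $k$ terms of the form $\Delta_k^{K-1}f_{t+N}-\Delta_k^{K-1}f_t$, each of norm at most $L$.

For even $p$, Lemma S1 gives $E\|\epsilon_t\|^p\le Cm^{-\min(p/2,a')}$. For nonnegative tame $A,A'$ and $\eta\in(0,1)$, Hölder's inequality gives
$$E(AA')\le(EA')^{1-\eta}\{E(A^{1/\eta}A')\}^\eta\le C(EA')^{1-\eta}.$$
Since $a'$ and $\eta$ are arbitrary, for tame $A$ and even $p$ we obtain
$$E(|A|\,\|\epsilon_t\|^p)\le Cm^{-\nu}\quad\text{for each }\nu<\min(p/2,a).\tag{S4}$$
Also, $M_t=M(1+\|\xi_t\|+\|u_{t,0}\|)$ is tame, because convexity bounds it by a convex combination of the variables $M(C+C\|\xi_{t+k}\|)$.

*Step 2: Taylor expansion.* Let $\mathcal T_tg$ be the summand at time $t$ in (2). Expand $g^{(p)}(\xi_t-u_{t,0})$ about $\xi_t$ to order $J-p$ and collect terms of equal degree. This gives
$$\mathcal T_tg=g(\xi_t)+\sum_{k=1}^JQ_{t,k}+r_t,\qquad|r_t|\le CM_t\|u_t\|^{J+1},$$
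where
$$Q_{t,k}=\sum_{p=0}^k\frac{(-1)^{k-p}}{p!\,(k-p)!}\,g^{(k)}(\xi_t)\big[\underbrace{u_{t,0},\dots,u_{t,0}}_{k-p},\,u_{t,0}-u_{t,1},\dots,u_{t,0}-u_{t,p}\big].$$
In particular, $Q_{t,1}=-\nabla g(\xi_t)^\top u_{t,1}$. Each $Q_{t,k}$ is affine in each of $u_{t,1},\dots,u_{t,J}$. By the binomial theorem, it vanishes when they are all zero. It is therefore a fixed linear combination of terms
$$\partial g(\xi_t)\,D(u_{t,0})\prod_{j\in\mathcal J}u_{t,j}^{(i_j)},\qquad\emptyset\ne\mathcal J\subseteq\{1,\dots,J\},\tag{S5}$$
where $\partial g$ is a partial derivative, $D$ is a monomial and superscripts denote coordinates. Put $R_t=\sum_{k\ge2}Q_{t,k}+r_t$.

*Step 3: the mean of $R_t$.* Applying (S1) between successive windows shows that (S5) has expectation
$$E\partial g(\xi_t)\;ED(\epsilon_{t,0}+d_{t,0})\prod_{j\in\mathcal J}d_{t,j}^{(i_j)}+O(m^{-a'}).$$
If $|\mathcal J|\ge2$, the leading term is $O(\|d_t\|^2)$. If $\mathcal J=\{j\}$, it equals
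$$E\partial g(\xi_t)\,ED(\epsilon_{t,0})\,d_{t,j}^{(i_j)}+O(\|d_t\|^2).$$
The coefficient of $d_{t,j}^{(i_j)}$ is bounded and, by stationarity, free of $t$. The last bound in (S3) therefore applies to its average.

Since $J+1$ is even and at least $2a$, (S3) and (S4) give $E|r_t|\le C(m^{-a'}+\|d_t\|^2)$. Altogether,
$$|E\,\mathrm{avg}\,R_t|\le C(m^{-a'}+\omega^2+m/n).$$

*Step 4: the variance of $R_t$.* If $A_t$ is a tame function of $\xi_t,\dots,\xi_{t+Bm}$, applying (S1) to distant pairs gives
$$\mathrm{var}(\mathrm{avg}\,A_t)\le N^{-2}\sum_{|t-t'|\le2Bm}|\mathrm{cov}(A_t,A_{t'})|+Cm^{1-a'}/N.\tag{S6}$$
Now $|R_t|$ is at most a tame multiple of $\|u_t\|^2$. By (S3) and (S4), $ER_t^2\le C(m^{-\nu}+\|d_t\|^2)$ for some $\nu>1$. Thus
$$\mathrm{var}(\mathrm{avg}\,R_t)\le o(1/n)+Cm\omega^2/n\le o(1/n)+C\omega^4,$$
using $m\omega^2/n\le(m/n)^2+\omega^4$. So $\mathrm{avg}\,R_t$ is within the claimed remainder.

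*Step 5: the linear term.* Let $\Gamma=E\nabla g(\xi_t)$ and $\zeta_t=\nabla g(\xi_t)-\Gamma$. Then
$$-Q_{t,1}=\Gamma^\top\epsilon_{t,1}+\Gamma^\top d_{t,1}+\zeta_t^\top d_{t,1}+\zeta_t^\top\epsilon_{t,1}.$$
By (S2) and (S3), the second and third terms average to $O(m/n)$ and $O_p(\omega n^{-1/2})$. Both are $o_p(n^{-1/2})$.

For the fourth term $A_t=\zeta_t^\top\epsilon_{t,1}$, (S1) gives $|EA_t|\le Cm^{-a'}$. Expand $E(A_tA_{t'})$ into fourth moments at times $(t,t+k,t',t'+k')$, with coefficients $O(m^{-2})$. When $|t-t'|\le2Bm$, these four times lie in one of $O(N/m)$ intervals of length $6Bm$. Lemma S1 then yields
$$\sum_{|t-t'|\le2Bm}|\mathrm{cov}(A_t,A_{t'})|\le C\frac Nm\,m^{-2}\,m^{4-\min(2,a')}+CNm^{1-2a'}=o(N).$$
By (S6), $\mathrm{avg}\,A_t=O(m^{-a'})+o_p(n^{-1/2})$.

Finally, $\mathrm{avg}\,g(\xi_t)$ and $\mathrm{avg}\,\epsilon_{t,1}$ differ from the full-period averages of $g(\xi_t)$ and $e_t$ by $O(m/n)$ in $L^1$. Indeed, each shifted average omits only $Bm$ terms, and the weights $\pi_{1,k}$ have sum one and bounded absolute sum. This proves the lemma with $\delta$ in place of $\hat\delta$.

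*Step 6: estimation of $\delta$.* Using $\hat\delta$ changes nothing on $I_-$. On $I_+$, it replaces $\mathcal T_tg$ by $\mathcal T_t\{g(\cdot+v)\}$, so the average changes by
$$v^\top\int_0^1\mathrm{avg}\,\mathcal T_t\{\nabla g(\cdot+\lambda v)\}\,d\lambda.$$
On the event $\|v\|\le1$, each summand differs from $\nabla g(\xi_t)$ by at most a tame multiple of $\|u_t\|+\|v\|$. By (S2)–(S4), the integral is $\Gamma+o_p(1)$. The change is thus $\Gamma^\top v+o_p(n^{-1/2})$. ∎

### S1.3 Proof of Theorem 1

*Expansion.* Let $g_\theta$ be a coordinate of $G_\pm$ or $F_\pm$, or one of their $\theta$-derivatives of order at most two. Lemma S2 gives $(\hat E_\pm-E_\pm)g_\theta=o_p(1)$ for each $\theta$. By Condition 7, this difference is Lipschitz in $\theta$ with an $O_p(1)$ constant. The convergence is therefore uniform on $\Theta$, and Condition 6 gives $\hat\theta-\theta_\infty=o_p(1)$.

Condition 6 also gives $H\succeq I/L$ and $\dot\mu^\top\mu=0$ at $\theta_\infty$. With probability tending to one, $\hat\theta$ is interior. Expanding its first-order condition about $\theta_\infty$ gives
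$$\{H+o_p(1)\}(\hat\theta-\theta_\infty)=-\dot\mu^\top(\hat\mu-\mu)-(\dot{\hat\mu}-\dot\mu)^\top\mu+O_p(\varrho^2),$$
where $\varrho=n^{-1/2}+m^{-a'}+\omega^2$ and the right side is evaluated at $\theta_\infty$. Hence $\hat\theta-\theta_\infty=O_p(\varrho)$, and
$$\hat\kappa(\hat\theta)=\hat\kappa(\theta_\infty)+\dot\kappa^\top(\hat\theta-\theta_\infty)+o_p(\varrho).$$

On $I_+$ we have $Y_t-\hat V_t^Y=\phi^*(t)+\xi_t^Y-e_t^Y+v^Y$, and $E\xi_t^Y=\kappa(\theta_\infty)$ by (1). The first term of $\hat\phi$ in (3) therefore equals $\bar\phi+\kappa(\theta_\infty)+\mathcal L_+y$. Combining these facts with Lemma S2,
$$\hat\phi-\bar\phi=\mathcal L_-\varphi_-+\mathcal L_+\varphi_++O_p(m^{-a'}+\omega^2)+o_p(n^{-1/2}).$$
The leading term is $\sum_t\psi_t/n_t$, whose variance is $O(1/n)$ by (S2). This proves (i).

*Normality.* We use Bernstein's blocks. In each period $I$, retain as many blocks of length $l=\lfloor|I|^{1/2}\rfloor$ as possible, each preceded by a gap of length $\lceil l/\log l\rceil$. By (S2), the discarded terms contribute variance $o(1/n)$. By (S1), covariances between distinct blocks total $o(1/n)$.

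Davydov's inequality with $p=\infty$ shows that the joint characteristic function of the block sums differs from the product of their characteristic functions by at most
$$C\sum_I|I|^{1/2}(l/\log l)^{-a}\to0.$$
By Lemma S1, the fourth moments of the block sums, divided by $\sigma_T^4$, total at most $C\sum_Il^{3-\min(2,a')}/|I|\to0$. Lyapunov's theorem gives $\sigma_T^{-1}\sum_t\psi_t/n_t\overset{d}{\to}\mathrm N(0,1)$.

*Standard error.* Write (5) as $\mathcal N(\hat\psi)^2$. The Bartlett kernel is positive semidefinite with row sums at most $\ell$. So $\mathcal N$ is a seminorm, and $\mathcal N(x)^2\le\ell\sum_tx_t^2/n_t^2$. By (S1),
$$|E\mathcal N(\psi)^2-\sigma_T^2|\le\frac Cn\sum_{k\ge1}\min(1,k/\ell)\,k^{-a'}=o(1/n).$$
For each $|k|<\ell$, the sum $\sum_t\psi_t\psi_{t+k}/(n_tn_{t+k})$ has variance at most $C\ell/n^3$, again by (S1). As $\ell=O(n^{1/4})$, the standard deviation of $\mathcal N(\psi)^2$ is $O\{(\ell/n)^{3/2}\}=o(1/n)$.

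It remains to compare $\hat\psi$ with $\psi$. Under (ii), $\varrho=O(n^{-1/2})$. Lemma S2 and the Lipschitz bounds then show that all estimated coefficients in $\hat\varphi_\pm$ have errors $O_p(n^{-1/2})$. The estimate of $e_t$ has error $-u_{t,0}$, and $\hat\xi_t-\xi_t=-u_{t,0}+v1(t>T_0)$, except in the first coordinate on $I_+$.

That coordinate has error $-\kappa(\theta_\infty)-u_t'$, where $u_t'=\mathcal S_{t,0}Y-EY_t$. The variable $u_t'$ obeys the bounds of Step 1 because Condition 2 includes $\phi^*$. The constant disappears on centering, since $\hat\varphi_+$ is $y$ plus a function of $w$.

The mean value theorem and (S2)–(S4) now give, in each period,
$$\frac1{|I|}\sum_{t\in I}(\hat\psi_t-\psi_t)^2=O_p(m^{-3/4}+\omega^2+m/n)=o_p(1/\ell),$$
where $m/n$ also accounts for the times with $\hat\psi_t=0$. Thus $\mathcal N(\hat\psi-\psi)=o_p(n^{-1/2})$, which proves (ii). ∎

### S1.4 Proof of Theorem 2

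We construct one distribution of the data that has two causal explanations.

*Step 1: a sparse process.* Fix a smooth nonzero function $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$. Let $m=\lceil n^{\rho/a}\rceil$ and $p=m^{-a-1}$. Let $\eta_i$, $i\in\mathbb Z$, be independent, equal to $\pm1$ with probability $p/2$ each and to zero otherwise. Define
$$b_t=\sum_i\eta_i\,1(\eta_{i-1}=\dots=\eta_{i-m}=0)\,\chi\{(t-i)/m\}.$$
The nonzero summands have disjoint supports. So $b_t$ is stationary, symmetric and bounded by one, with variance
$$v_n=p(1-p)^m\sum_i\chi(i/m)^2\asymp m^{-a}\asymp n^{-\rho}.$$

This process has the mixing rate of Condition 3. It is independent at lags $k\ge2m$. At smaller lags, setting $\eta_i=0$ for all $i\le t$ makes $(b_{t'})_{t'>t}$ independent of the original past, and alters it with probability at most $2mp$. The mixing coefficient is therefore at most $2m^{-a}\le2^{1+a}k^{-a}$.

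With probability tending to one, its path on $I_-$ also satisfies Condition 2. The second inequality there follows from boundedness. For the first, note that $pT_0\ge n^{1-\rho(1+1/a)}/C\to\infty$. Hence, with probability tending to one, at most $3pT_0$ of the $\eta_i$ with $-m<i\le T_0$ are nonzero. Call such paths *good*.

Each nonzero summand affects $\Delta_k^Kb_t$ for at most $(K+1)m$ values of $t$, and $|\Delta_k^Kb_t|\le C\min(1,k/m)^K\le C(k/m)^s$. For good paths,
$$\frac1{T_0}\sum_t|\Delta_k^Kb_t|^2\le Cm^{-a}(k/m)^{2s}\le C(k/\tau)^{2s},$$
because $m^{a+2s}\ge\tau^{2s}$. From now on, set $b_t=0$ on $I_+$.

*Step 2: the data.* Let $N=\lceil1/v_n\rceil$, $\Lambda(\lambda)=\log Ee^{\lambda b_1}$ and $r=N\Lambda'(1)$. Symmetry and $|b_1|\le1$ give
$$0\le\Lambda(\lambda)\le v_n(\cosh\lambda-1),\qquad v_n/\cosh1\le\Lambda'(1)\le v_n\sinh1.\tag{S7}$$
Since $1\le Nv_n\le2$, we have $1/2\le r\le3$.

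Take $S_t$, $D_t$ and $\varepsilon_t$ independent of one another, across time, and of $b$, with $\varepsilon_t\sim\mathrm N(0,1)$. On $I_-$, $S_t$ is a sum of $N$ independent copies of $b_1$, and $D_t\sim\mathrm N(0,1)$. On $I_+$, the law of $S_t$ is tilted by the density $x\mapsto e^{x-N\Lambda(1)}$, so that $ES_t=r$, and $D_t\sim\mathrm N(-2r,1)$. The observed data are
$$Y_t=\varepsilon_t+b_t,\qquad W_t=Z_t=(S_t+b_t,\ S_t+D_t+b_t).$$
The average of the controls is $S_t+D_t/2+b_t$, and $E(S_t+D_t/2)=0$ in both periods.

*Step 3: two explanations.* Under $P_b$, condition on a good path $b$ and regard it as the common trend. Take $U_t=(S_t,D_t)$ and $Y_t(0)=Y_t$. Conditions 1–5 hold with $h_\alpha=0$, and $\bar\phi=0$.

Under $P_*$, the path is random and there is no trend. Take $U_t=(S_t+b_t,D_t)$. On $I_-$, exchangeability of the $N+1$ summands of $S_t+b_t$ gives
$$E(Y_t\mid U_t)=\frac{S_t+b_t}{N+1}.$$
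The post-treatment law of $U_t$ is dominated by its pre-treatment law, since $\mathrm{pr}(b_1=0)>0$. On $I_+$, draw the unobserved $Y_t(0)$ from the pre-treatment conditional law of $Y_t$ given $U_t$. Conditions 1–5 hold with $h_\alpha(w)=w_1/(N+1)$, and
$$\bar\phi=-\Delta_n,\qquad\Delta_n=r/(N+1)\asymp n^{-\rho}.$$
In both explanations, Condition 4 holds because $\tilde Z_t$ is a function of $U_t$. Let $\mathcal P_T$ consist of $P_*$ and all $P_b$ with $b$ good.

*Step 4: regularity.* By (S7), every exponential moment of $\xi_t$ is bounded uniformly over $\mathcal P_T$. Thus Condition 7 holds with $M(x)=Ce^{Cx}$ for any fixed compact $\Theta$.

For Condition 6, put $\bar Z=(1,\tilde Z_t)$ for $t\in I_-$. The two blocks of $\mu$ have Jacobians $-E(\bar Z\bar Z^\top)$ and $E(\bar Z\bar Z^\top e^{\beta^\top\bar Z})$. The first is uniformly negative definite because $\mathrm{var}(S_t)\ge1$ and $\mathrm{var}(D_t)=1$. The second is uniformly positive definite for bounded $\beta$, because
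$$\{E(x^\top\bar Z)^2\}^2\le E\{(x^\top\bar Z)^2e^{\beta^\top\bar Z}\}\;E\{(x^\top\bar Z)^2e^{-\beta^\top\bar Z}\}.$$

Each block has a bounded root. For the first, it is the $\alpha$ of Step 3. For the second, take
$$q_\beta(z)=\exp\{\lambda z_1-N'\Lambda(\lambda)-2r(z_2-z_1)-2r^2\}.$$
Under $P_b$, set $(N',\lambda)=(N,1)$. Under $P_*$, set $N'=N+1$ and let $\lambda\in[0,1]$ solve $N'\Lambda'(\lambda)=r$. These weights have mean one and reproduce the post-treatment mean of $\tilde W_t$. Condition 6 follows when $\mathcal A$ and $\mathcal B$ are sufficiently large balls and $L$ is large.

*Step 5: conclusion.* The law of the data under $P_*$ is the mixture over $b$ of their laws given $b$, and good paths have probability $1-o(1)$. Hence
$$P_*(\tilde\phi\ge-\Delta_n/2)+\sup_{b\text{ good}}P_b(\tilde\phi<-\Delta_n/2)\ge1-o(1).$$
Each event entails an error of at least $\Delta_n/2$ under the corresponding law. This proves (i).

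Suppose that (ii) is false. Then $P_b(\tilde\phi\le0)\to1/2$ along every sequence of good paths, and hence uniformly over them. Averaging over $b$ gives $P_*(\tilde\phi\le0)\to1/2$. But normality under $P_*$ gives
$$P_*(\tilde\phi\le0)=\Phi(\Delta_n/\sigma_T)+o(1),$$
where $\Phi$ is the standard normal distribution function. Since $\rho\le1/2$, the ratio $\Delta_n/\sigma_T$ is bounded away from zero, a contradiction. ∎
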